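\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times,geometry,enumitem,hyperref}
\setlist[enumerate]{itemsep=0mm,label=(\alph*)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\clS}{\overline{\mathcal{S}}}
\newcommand{\op}{\Omega^+}
\newcommand{\om}{\omega}
\newcommand{\ta}{{\theta,\alpha}}
\newcommand{\gta}{G^+_{\theta,\alpha}}
\newcommand{\dx}{d_{\X}}
\newcommand{\dhy}{d_{\mH}}
\newcommand{\diff}{\,\mathrm{d}}

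\title{On Transfer Operators for Products of Random Matrices\\ with Place-Dependent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a finite, strongly irreducible, contracting set of real $d\times d$ matrices of determinant $\pm1$. Choose each factor of a product with positive H\"older probabilities that may depend on the past factors and on the current direction of the vector being multiplied. We ask for which sets the transfer operator has a spectral gap, for small H\"older exponents, whatever these probabilities are. For $d=2$ we show that this happens if and only if no product involving all the matrices is conjugate to an orthogonal matrix, or equivalently, the closed semigroup they generate is not a group. The same condition decides whether the Lyapunov exponent is always positive. If $d=2$ and the semigroup is a discrete group, suitable real-analytic probabilities have infinitely many atomic ergodic stationary measures. In every dimension we characterise the gap for given probabilities by the exponents of a single stationary measure, and we give one necessary and one sufficient condition for it to hold for all probabilities.
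\end{abstract}

\section{Introduction}

The basic theorems on products of independent random matrices have hypotheses that do not mention probabilities. If a finite set of matrices is strongly irreducible and contracting, then any positive probability vector gives a unique stationary measure on projective space, a simple top Lyapunov exponent, and, by Le Page's theorem, a spectral gap on H\"older functions of small exponent \cite{LePage,BL}.

Wang and Steinsaltz \cite{WS} develop this theory for Markovian products. On the way they introduce normalised transfer operators $\cL_g$ whose weight $e^g$ depends on the projective point as well as on the symbols. For real $g$ such an operator describes a product with feedback: the law of the next matrix depends on the direction of the vector it is about to multiply. This suggests a question. \emph{For which matrix sets does every normalised positive weight give a spectral gap?}

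Theorem 4.11 of \cite{WS} asserts a Lasota--Yorke inequality for every strongly irreducible contracting set, when $g$ depends on the projective point and one symbol. Its proof applies the contraction estimate for Markovian products to the law tilted by $e^g$. The tilt disappears for purely imaginary $g$, which is the only case used for the spectral theorems of that article. For real $g$ the assertion can fail. Take
\begin{equation}\label{eq:example}
M_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad
M_2=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad
p_1=\frac12-\frac{\sin2\vartheta}4,\quad p_2=\frac12+\frac{\sin2\vartheta}4,
\end{equation}
where $(\cos\vartheta,\sin\vartheta)$ is the current direction. These matrices generate $SL(2,\mathbb Z)$, and each is always chosen with probability at least $1/4$. Yet there is a smooth stationary measure with Lyapunov exponent zero, and no Lasota--Yorke inequality holds (Example \ref{ex:sl2z}).

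In this article we answer the question for $2\times2$ matrices, and in part for larger ones. For a finite, strongly irreducible, contracting set, scaled to have determinants $\pm1$, and for strictly positive H\"older weights, we prove the following.
\begin{enumerate}
\item In any dimension, a weight has a spectral gap for small H\"older exponents if and only if \emph{one} of its stationary measures has a simple top exponent given by Furstenberg's formula. Otherwise it satisfies no Lasota--Yorke inequality (Theorem \ref{thm:criterion}).
\item In any dimension, every weight has a gap if the limit set contains a direction that all products stretch by a fixed fraction of their norm. Some real-analytic weight has no gap if the closed semigroup generated by the matrices is a group (Theorem \ref{thm:anyd}).
\item In dimension two, every weight has a gap if and only if no product involving all the matrices is conjugate to an orthogonal matrix. This is also equivalent to the closed semigroup not being a group, and to positivity of the Lyapunov exponent for all weights and all stationary measures (Theorem \ref{thm:main}).
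\item In dimension two, if the semigroup is a discrete group, there is a real-analytic weight for which the orbit of every hyperbolic fixed point carries a stationary probability measure (Theorem \ref{thm:atoms}).
\end{enumerate}

The closest positive result we know is that of Guivarc'h and Le Page \cite{GL}, which treats the particular weights obtained by normalising $\|Mx\|^t$ with $t\ge0$. The general theory of place-dependent probabilities \cite{BDEG,Peigne} takes contraction on average as a hypothesis, whereas our problem is to decide when it holds. Some systems without that hypothesis are studied in \cite{CG,Czudek}. For constant probabilities, Barrientos and Malicet \cite{BM} deduce quasi-compactness from negativity of the exponents of all stationary measures. Stenflo's example of non-uniqueness \cite{Stenflo} depends on the low regularity of the probabilities. The mechanism behind (d) is closer to the erasing regime for random strings \cite{GMMP}, and to the atomic stationary measures that Goverse and Kleptsyn \cite{GK} construct for non-invertible circle maps. The geometric step in (c) is a variant of a theorem of Jacques and Short \cite{JS}; see Remark \ref{rmk:JS}.

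Section \ref{sec:products} contains the results on the random products themselves. In Section \ref{sec:to} we relate them to the transfer operator and construct weights without a gap. The classification is in Section \ref{sec:spec}. The essential use of dimension two there is that three geodesic rays disconnect the hyperbolic plane. We end with examples showing that, in higher dimensions, neither condition in (b) is a characterisation.

\section{Notation and Definitions}

Let $d\ge2$ and $M_1,\dots,M_k\in GL(d,\R)$. Scalar factors do not affect the projective action, and \emph{we always assume $|\det M_i|=1$}. For a word $u=i_1\dots i_n$ put $|u|=n$ and $M_u=M_{i_n}\cdots M_{i_1}$. Let $\cS$ be the semigroup of all the $M_u$, including the identity, and let $\clS$ be its closure in $GL(d,\R)$. \emph{We always assume that $\cS$ is strongly irreducible and contracting.} That is, it preserves no finite union of proper non-zero subspaces, and $\{s/\|s\|:s\in\cS\}$ has a limit point of rank one.

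Points of $\X=\R P^{d-1}$ are represented by unit vectors. We write $M\cdot x$ for the projective action, and $\dx(x,y)=\|x\wedge y\|$. Put
\[
\rho(M,x)=\frac{\|\wedge^2M\|}{\|Mx\|^2}.
\]
Then
\begin{equation}\label{eq:rho}
\begin{split}
\rho(M'M,x)&\le\rho(M',M\cdot x)\,\rho(M,x),\\
\dx(M\cdot x,M\cdot y)&\le\sqrt{\rho(M,x)\rho(M,y)}\;\dx(x,y).
\end{split}
\end{equation}

\begin{defn}
The \emph{limit set} $\Lambda\subset\X$ consists of the images of the rank one limit points of $\{s/\|s\|:s\in\cS\}$. It is $\cS$-invariant. A point $x\in\X$ is \emph{dominant} if $\inf_{s\in\cS}\|sx\|/\|s\|>0$.
\end{defn}

We use the function spaces of \cite{WS}. Fix any $\theta\in(0,1)$. On $\op=\{1,\dots,k\}^{\mathbb N}$ let $d_\theta(\om,\om')=\theta^n$, where $n$ is the length of the longest common initial segment. Put $Z=\op\times\X$. For $0<\alpha\le1$, the Banach space $\gta$ consists of the functions $w:Z\to\mathbb C$ with
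\[
|w|_\ta=\sup_{(\om,x)\ne(\om',y)}\frac{|w(\om,x)-w(\om',y)|}{d_\theta(\om,\om')+\dx^\alpha(x,y)}<\infty,
\]
and has norm $\|w\|_\ta=|w|_\infty+|w|_\ta$.

\begin{defn}
A \emph{weight} is a family $p=(p_1,\dots,p_k)$ of strictly positive functions on $Z$ that sum to $1$ and belong to $\gta$ for some $\alpha$, hence for all smaller $\alpha$. It is \emph{spatial} if it depends on $x$ alone. Its \emph{transfer operator} is
\[
\cL w(z)=\sum_{i=1}^kp_i(z)\,w(T_iz),\qquad T_i(\om,x)=(i\om,M_i\cdot x).
\]
A probability measure $\nu$ on $Z$ is \emph{stationary} if $\cL^*\nu=\nu$.
\end{defn}

These are exactly the normalised operators $\cL_g$ of \cite{WS} with $g$ real: $p_i$ is the product of the Markov transition probability and $e^{g\circ T_i}$. For a spatial weight, a stationary measure on $\X$ lifts uniquely to one on $Z$ by recording the past letters, and we identify the two.

Put $T_u=T_{i_n}\cdots T_{i_1}$ and $p_u(z)=\prod_jp_{i_j}(T_{i_1\dots i_{j-1}}z)$. Let $\mP_z$ be the law of a sequence of letters $\xi=\xi_1\xi_2\dots$ that begins with $u$ with probability $p_u(z)$, and let $\psi_n=M_{\xi_1\dots\xi_n}$. Then $z_n=T_{\xi_1\dots\xi_n}z$ is a Markov chain with operator $\cL$.

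By compactness, $\op\times Y$ carries a stationary measure whenever $Y\subset\X$ is non-empty, closed and $\cS$-invariant. Every stationary measure is a mixture of ergodic ones. For the chain started from a stationary $\nu$, let $\gamma_1(\nu)\ge\dots\ge\gamma_d(\nu)$ be the mean Lyapunov exponents of $\psi_n$. Their sum is zero. Define also the \emph{Furstenberg integral}
\[
\lambda(\nu)=\int\sum_ip_i(\om,x)\log\|M_ix\|\diff\nu(\om,x).
\]
If $\nu$ is ergodic, then $n^{-1}\log\|\psi_nx\|\to\lambda(\nu)$ almost surely by Birkhoff's theorem. By Oseledets' theorem $\lambda(\nu)$ is then one of the $\gamma_j(\nu)$, and
\begin{equation}\label{eq:rate}
n^{-1}\log\rho(\psi_n,x)\to\gamma_1(\nu)+\gamma_2(\nu)-2\lambda(\nu)\quad\text{a.s.}
\end{equation}
If this limit is negative, then $\lambda(\nu)>\gamma_2(\nu)$.

\section{Place-Dependent Products of Matrices}\label{sec:products}

We begin with a standard consequence of our algebraic assumptions.

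\begin{lemma}\label{lem:steer}
\leavevmode
\begin{enumerate}
\item Given finitely many non-zero vectors $y_l$ and non-zero linear forms $f_l$, there is $s\in\cS$ with $f_l(sy_l)\ne0$ for all $l$.
\item Given $x_0\in\Lambda$ and $y,y'\in\X$, there are words $u_n$ with $|u_n|\to\infty$ such that $M_{u_n}\cdot y\to x_0$, $M_{u_n}\cdot y'\to x_0$ and $\rho(M_{u_n},y)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Zariski closure of $\cS$ is a group, and its identity component acts irreducibly. None of the polynomials $g\mapsto f_l(gy_l)$ vanishes identically on this irreducible variety, so their product does not either. This proves (a).

For (b), let $s_n/\|s_n\|\to\pi$, where $s_n\in\cS$ and $\pi$ has image $x_0$. Choose $s\in\cS$ with $\pi sy\neq0$ and $\pi sy'\ne0$, and take $M_{u_n}=s_ns$.
\end{proof}

The next proposition spreads contraction from one stationary measure to all starting points. Different starting points give different laws to the matrices, so we compare these laws by their likelihood ratios.

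\begin{prop}\label{prop:spread}
Suppose a weight has a stationary measure with $\lambda(\nu)>\gamma_2(\nu)$. Then there is $n\ge1$ such that, for all sufficiently small $\alpha>0$,
\begin{equation}\label{eq:contract}
\sup_{z=(\om,x)\in Z}\mE_z\bigl[\rho(\psi_n,x)^\alpha\bigr]<1.
\end{equation}
\end{prop}

\begin{proof}
Passing to an ergodic component, we may assume that $\nu$ is ergodic. Then $\lambda=\gamma_1>\gamma_2$. Put $2c=\gamma_1-\gamma_2$. Fix a point $z=(\om,x)$ such that, for $\mP_z$-almost every $\xi$, the limit \eqref{eq:rate} holds, $\|\psi_nx\|$ grows at rate $\gamma_1$, and there is an Oseledets hyperplane $H(\xi)$ on which $\psi_n$ grows at rate $\gamma_2$. In particular $x\notin H(\xi)$.

For such $\xi$, decompose $y\notin H(\xi)$ along $\R x\oplus H(\xi)$. We see that $\|\psi_ny\|/\|\psi_nx\|$ has a positive limit, locally uniformly in $y$. Hence $n^{-1}\log\rho(\psi_n,y)\to-2c$, and by \eqref{eq:rho} the distance $\dx(\psi_n\cdot x,\psi_n\cdot y)$ decays exponentially, again locally uniformly. The functions $\log p_i$ are H\"older, so
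\[
R(z',\xi)=\lim_{n\to\infty}\frac{p_{\xi_1\dots\xi_n}(z')}{p_{\xi_1\dots\xi_n}(z)}
\]
exists and is positive and continuous on $\{z'=(\om',y):y\notin H(\xi)\}$. Set $R(z',\xi)=0$ when $y\in H(\xi)$. By Fatou's lemma, $h_0(z')=\mE_zR(z',\xi)$ is lower semicontinuous. It is positive unless $y$ lies in the proper linear subspace
\[
W=\{v\in\R^d:v\in H(\xi)\text{ for $\mP_z$-almost every }\xi\}.
\]
The almost sure limit of the likelihood ratios is the density of the part of $\mP_{z'}$ that is absolutely continuous with respect to $\mP_z$. Therefore
\[
h(z'):=\mP_{z'}\bigl\{n^{-1}\log\rho(\psi_n,y)\to-2c\bigr\}\ge h_0(z').
\]

The event defining $h$ is unchanged by deleting the first step of the chain, so $\cL h=h$. Thus $h\ge p_u\cdot(h_0\circ T_u)$ for every word $u$. By irreducibility each $y$ is moved out of $W$ by some $M_u$. It follows that $h$ is bounded away from zero near each point, and hence on $Z$. By L\'evy's zero--one law, the values of $h$ along the chain converge almost surely to the indicator of the event. So $h\equiv1$.

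From now on $z=(\om,x)$ is arbitrary. The functions $f_n(z)=\mE_z\log\rho(\psi_n,x)$ are continuous, and $f_n/n\to-2c$ pointwise by bounded convergence. By compactness there is $N$ such that each $z$ has $f_n(z)<-cn$ for some $1\le n\le N$. Put $a_m=\max f_m$. By \eqref{eq:rho} and the Markov property, $f_m\le f_n+a_{m-n}$ for $m\ge n$. Hence
\[
a_m+cm\le\max_{1\le n\le N}\bigl(a_{m-n}+c(m-n)\bigr)\qquad(m\ge N),
\]
and $a_m+cm$ is bounded above. Fix $n$ with $a_n\le-1$. Since $\log\rho(\psi_n,x)$ is bounded, the left side of \eqref{eq:contract} is at most $1-\alpha+O(\alpha^2)$.
\end{proof}

\begin{prop}\label{prop:dominant}
If $\Lambda$ contains a dominant point, then $\lambda(\nu)>\gamma_2(\nu)$ for every weight and every ergodic stationary measure $\nu$.
\end{prop}

\begin{proof}
The dominant point has an open neighbourhood $U$ on which $\|sy\|\ge c\|s\|$ for all $s\in\cS$, with some $c>0$. Thus $\rho(s,y)\le c^{-2}$ for $y\in U$. By Lemma \ref{lem:steer} and compactness, there is $N$ such that each $y\in\X$ admits a word $u$ with
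\[
|u|\le N,\qquad M_u\cdot y\in U,\qquad\rho(M_u,y)<c^2/2.
\]
By \eqref{eq:rho}, $\rho(sM_u,y)\le1/2$ for \emph{every} $s\in\cS$.

Divide time into blocks of length $N$. Call a block a success if it begins with such a word for the position $y$ at its start. Given the past, this has probability at least $\epsilon^N$, where $\epsilon=\min_{i,z}p_i(z)$. So the number $S_m$ of successes in the first $m$ blocks satisfies $\liminf S_m/m\ge\epsilon^N$ almost surely. Cutting the product at the start of each success gives
\[
\rho(\psi_{mN},x)\le\rho(\psi_\tau,x)\,2^{-S_m}\qquad(mN>\tau),
\]
where $\tau$ is the time at which the first success starts. The limit in \eqref{eq:rate} is therefore negative.
\end{proof}

\section{Transfer Operators}\label{sec:to}

\subsection{The Lasota--Yorke Inequality}

We say that $\cL$ satisfies a \emph{Lasota--Yorke inequality} on $\gta$ if there are $n\ge1$, $C<\infty$ and $0<\delta<1$ with
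\begin{equation}\label{eq:LY}
|\cL^nw|_\ta\le C|w|_\infty+\delta|w|_\ta\qquad(w\in\gta).
\end{equation}
It has a \emph{spectral gap} on $\gta$ if there are a probability measure $\nu$ and constants $C<\infty$, $0<\delta<1$ with $\|\cL^nw-\int w\diff\nu\|_\ta\le C\delta^n\|w\|_\ta$ for all $n$ and $w$.

\begin{lemma}\label{lem:necessary}
If \eqref{eq:LY} holds for some $0<\alpha\le1$, then every ergodic stationary measure has $\lambda(\nu)>\gamma_2(\nu)$.
\end{lemma}

\begin{proof}
Let $D(M,x)$ be the derivative at $x$ of the projective action of $M$. For a unit vector $v\perp x$, we have $\|D(M,x)v\|=\|Mx\wedge Mv\|/\|Mx\|^2$. Fix $z=(\om,x)$ and $r>0$, and apply \eqref{eq:LY} to
\[
w(\om',y)=\min\Bigl\{r,\ \min_{|u|=n}\dx^\alpha(y,M_u\cdot x)\Bigr\}.
\]
Here $|w|_\infty\le r$, $|w|_\ta\le1$ and $\cL^nw(z)=0$. For $y$ sufficiently close to $x$ we obtain
\[
\sum_{|u|=n}p_u(\om,y)\,\dx^\alpha(M_u\cdot y,M_u\cdot x)=\cL^nw(\om,y)\le(Cr+\delta)\,\dx^\alpha(x,y).
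\]
Let $y\to x$ in the direction $v$, and then let $r\to0$. This gives $\mE_z\|D(\psi_n,x)v\|^\alpha\le\delta$ for all $z$ and $v$. Iterating with the Markov property and summing over an orthonormal basis of $x^\perp$, we get $\mE_z\|D(\psi_{mn},x)\|^\alpha\le(d-1)\delta^m$. Consecutive terms of $\kappa_j=\|D(\psi_j,x)\|$ have bounded ratios. By Borel--Cantelli, $\kappa_j$ therefore decays exponentially, almost surely.

For a unit vector $y$ write $\psi_jy=a_j\psi_jx+b_j$ with $b_j\perp\psi_jx$. Then
\[
\|b_j\|\le\kappa_j\|\psi_jx\|,\qquad|a_{j+1}-a_j|\le L\kappa_j,
\]
where $L=\max_i\|M_i\|\|M_i^{-1}\|$. So $|a_j|\le A:=1+L\sum_l\kappa_l<\infty$. Expanding $\psi_jy\wedge\psi_jy'$ for two unit vectors gives $\rho(\psi_j,x)\le2A\kappa_j+\kappa_j^2$. Hence the limit in \eqref{eq:rate} is negative.
\end{proof}

\begin{thm}\label{thm:criterion}
Let $\cS$ be strongly irreducible and contracting. For any weight the following are equivalent.
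\begin{enumerate}
\item $\cL$ satisfies a Lasota--Yorke inequality on $\gta$ for some $0<\alpha\le1$.
\item Some stationary measure has $\lambda(\nu)>\gamma_2(\nu)$.
\item $\cL$ has a spectral gap on $\gta$ for all sufficiently small $\alpha>0$.
\item The stationary measure is unique, and $\lambda(\nu)=\gamma_1(\nu)>\gamma_2(\nu)$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemma \ref{lem:necessary} shows that (a) implies (b). Clearly (c) implies (a), and (d) implies (b). Under (c) the stationary measure is unique, hence ergodic, so (d) follows from Lemma \ref{lem:necessary}. It remains to deduce (c) from (b).

Take $n$ and a small $\alpha$ from Proposition \ref{prop:spread}, with all $p_i\in\gta$. Then $\cL$ is bounded on $\gta$. Choose $\delta<1$ larger than both $\theta$ and the left side of \eqref{eq:contract}. For $z=(\om,x)$ and $z'=(\om',y)$, \eqref{eq:rho} gives
\begin{align*}
|\cL^nw(z)-\cL^nw(z')|\le{}&|w|_\infty\sum_{|u|=n}|p_u(z)-p_u(z')|+|w|_\ta\,\theta^nd_\theta(\om,\om')\\
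&+|w|_\ta\,\dx^\alpha(x,y)\sum_{|u|=n}p_u(z)\bigl(\rho(M_u,x)\rho(M_u,y)\bigr)^{\alpha/2}.
\end{align*}
By uniform continuity there is $r>0$ such that the last sum is at most $\delta$ when $\dx(x,y)\le r$. When $\dx(x,y)>r$ we use the bound $2|w|_\infty$ instead. This proves \eqref{eq:LY}.

The operator $\cL$ does not increase the supremum norm, and the unit ball of $\gta$ is compact in that norm. By the theorem of Ionescu Tulcea--Marinescu and Hennion \cite{Hennion}, these facts and \eqref{eq:LY} imply that $\cL$ has bounded powers and essential spectral radius less than $1$. So it suffices to show that $\cL w=\zeta w$, with $|\zeta|=1$ and $w\ne0$, forces $\zeta=1$ and $w$ constant.

Let $|w|$ attain its maximum at $z$. As all the $p_u$ are positive, $w(T_uz)=\zeta^{|u|}w(z)$ for every word $u$. Hence
\[
|w(T_uz)-w(T_uT_1z)|=|1-\zeta|\,|w|_\infty.
\]
By Lemma \ref{lem:steer}, any two points of $Z$ can be brought arbitrarily close by a common $T_u$. So $\zeta=1$, and we may take $w$ real. The sets where $w$ is maximal and minimal are both invariant under all the $T_u$. The same lemma shows that the maximum and minimum are equal.
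\end{proof}

\begin{defn}
A weight is \emph{regular} if it satisfies the conditions of Theorem \ref{thm:criterion}. The matrix set is \emph{universal} if every weight is regular.
\end{defn}

Since the exponents sum to zero, a regular weight has $\lambda(\nu)=\gamma_1(\nu)>0$. To show that a weight is not regular, it is thus enough to find a stationary measure with $\lambda(\nu)\le0$.

\subsection{Weights Without a Spectral Gap}

Our first construction sends a smooth measure around a cycle of matrices. It is analogous to building a centred Markov chain from cycles \cite{Mathieu}.

Suppose that the word $u=i_1\dots i_m$ contains every letter, and that $M_u$ preserves a Euclidean norm $\|\cdot\|_*$. For $t>0$ define functions on $\R^d\setminus\{0\}$ by
\begin{equation}\label{eq:cycle}
h_j(v)=\|M_{i_1\dots i_j}^{-1}v\|_*^{-t},\qquad h=\sum_{j=1}^mh_{j-1},\qquad p_i=\frac1h\sum_{j:\,i_j=i}h_{j-1}.
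\end{equation}
The $p_i$ are positive, even and homogeneous of degree zero, so they form a real-analytic spatial weight. Since $h_j=h_{j-1}\circ M_{i_j}^{-1}$ and $h_m=h_0$, we have
\begin{equation}\label{eq:flow}
\sum_i(p_ih)(M_i^{-1}v)=h(v).
\end{equation}

\begin{prop}\label{prop:cycle}
For $t=d$, the weight \eqref{eq:cycle} has a stationary measure $\nu$ on $\X$ with density proportional to $h$, and $\lambda(\nu)=0$. In particular the weight is not regular. If $d=2$, then also $\gamma_1(\nu)=0$.
\end{prop}

\begin{proof}
Let $\mu_j$ have density $h_j$ with respect to the rotation-invariant measure on $\X$. The projective action of $M_i$ has Jacobian $\|M_ix\|^{-d}$, so $M_{i_j}$ maps $\mu_{j-1}$ to $\mu_j$. Hence $\mu=\mu_0+\dots+\mu_{m-1}$ is a multiple of a stationary measure $\nu$, and
\[
\mu(\X)\lambda(\nu)=\sum_{j=1}^m\int\log\|M_{i_j}x\|\diff\mu_{j-1}=\int\log\|M_ux\|\diff\mu_0.
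\]
The last integrand is $F(M_u\cdot x)-F(x)$, where $F(x)=\log(\|x\|/\|x\|_*)$. As $M_u$ preserves $\mu_0$, the integral vanishes.

If $d=2$, each ergodic component of $\nu$ has $\gamma_1=-\gamma_2=|\lambda|$. None has $\lambda>0$, since the weight would then be regular. The mean of $\lambda$ over the components is zero, so almost all of them have $\gamma_1=0$.
\end{proof}

\begin{exm}\label{ex:sl2z}
For the matrices in \eqref{eq:example}, the product $M_2M_1$ has order six and preserves $a^2+ab+b^2$. With $u=12$ and $t=2$ we get
\[
h_0(a,b)=(a^2+ab+b^2)^{-1},\qquad h_1(a,b)=(a^2-ab+b^2)^{-1}.
\]
This gives the weight in \eqref{eq:example}, with stationary density proportional to $(4-\sin^22\vartheta)^{-1}$. In the notation of \cite{WS}, take the uniform Bernoulli shift and $e^{g(\om,x)}=2p_{\om_0}(M_{\om_0}^{-1}\cdot x)$. The additional H\"older hypothesis of \cite[Theorem 4.11]{WS} holds because $g$ is smooth in $x$. The conclusion of that theorem fails for every $0<\theta<1$ and $0<\alpha\le1$.
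\end{exm}

The second construction favours the matrices that shorten the current vector. It uses a control Lyapunov function of a kind familiar for switched linear systems \cite{JM}.

\begin{prop}\label{prop:drift}
Let $Y\subset\X$ be non-empty, closed and $\cS$-invariant. Suppose that for each $x\in Y$ some $s\in\cS$ has $\|sx\|<1$. Then there are a real-analytic spatial weight, a constant $c>0$, and a positive continuous function $N$ on $\R^d\setminus\{0\}$ with $N(av)=|a|N(v)$, such that
\begin{equation}\label{eq:drift}
\sum_ip_i(x)\log\frac{N(M_ix)}{N(x)}\le-c\qquad(x\in Y).
\end{equation}
This weight is not regular.
\end{prop}

\begin{proof}
By compactness there are $m\ge1$ and $0<r<1$ such that each $x\in Y$ has $\|M_ux\|\le r^{|u|}$ for some word with $1\le|u|\le m$. Put $N(v)=\min_{0\le|u|<m}r^{-|u|}\|M_uv\|$. For $x\in Y$,
\[
\min_iN(M_ix)=r\min_{1\le|u|\le m}r^{-|u|}\|M_ux\|\le rN(x).
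\]
If $p_i(x)$ is proportional to $N(M_ix)^{-t}$, the left side of \eqref{eq:drift} is at most $\log r+t^{-1}\log k$. This is negative for large $t$. Now approximate the $p_i$ uniformly by positive real-analytic functions and normalise them. Integrating \eqref{eq:drift} against a stationary measure on $Y$ gives $\lambda(\nu)\le-c$.
\end{proof}

\section{Spectral Properties for All Weights}\label{sec:spec}

\subsection{Arbitrary Dimension}

\begin{thm}\label{thm:anyd}
Let $d\ge2$, and let $\cS$ be strongly irreducible and contracting, with $|\det M_i|=1$.
\begin{enumerate}
\item If $\Lambda$ contains a dominant point, the matrix set is universal. This is the case if all the $M_i$ have non-negative entries.
\item If $\clS$ is a group, some real-analytic spatial weight is not regular.
\end{enumerate}
\end{thm}

\begin{proof}
The first statement in (a) follows from Proposition \ref{prop:dominant} and Theorem \ref{thm:criterion}. For non-negative matrices, every point of $\Lambda$ is represented by a non-negative vector. By Lemma \ref{lem:steer}(a) one of them is strictly positive, and such a vector is dominant.

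For (b), suppose first that $\clS$ is discrete. Then $\cS=\clS$ is a group, so the word $12\dots k$ extends to a word $u$ with $M_u=I$. Proposition \ref{prop:cycle} applies.

Otherwise the identity component $G$ of $\clS$ has a non-zero Lie algebra $\mathfrak g$. Let $H$ be the real Zariski closure of $\cS$, with identity component $H^0$ and Lie algebra $\mathfrak h$. The group $H^0$ has finite index, so it is irreducible and contracting. In particular it contains a matrix with a simple dominant eigenvalue. The algebra $\mathfrak h$ is reductive. A central element preserves that eigenline, so it is scalar by irreducibility, and it vanishes because its trace is zero. Thus $\mathfrak h$ is semisimple. Since $\cS$ normalises $\mathfrak g$, so does $H$. Hence $\mathfrak g$ is a semisimple ideal of $\mathfrak h$, and $G$ is normal in $H$.

Take an Iwasawa decomposition $H^0=KAN$, and let $\mathfrak a$ be the Lie algebra of $A$. As $H^0$ is contracting, the highest restricted weight space is a line $x_0$. It is preserved by $AN$ and by the centraliser of $A$; see \cite[Chapter 6]{BQ}. So $Y=H\cdot x_0$ is compact and $\cS$-invariant.

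If $\mathfrak g\cap\mathfrak a=0$, then $G$ is compact, connected and centralises $A$, so it fixes the vectors of $x_0$. Its space of fixed vectors is $H$-invariant, hence all of $\R^d$, which is impossible. So $\mathfrak g$ contains a non-zero element $X$ of the closed positive chamber of $\mathfrak a$. The eigenvalue of $X$ on $x_0$ is its largest one, and is positive because $X$ is diagonalisable with trace zero. For $b\in H$, the element $be^{-X}b^{-1}$ of $G\subset\clS$ therefore shortens the vectors of $b\cdot x_0$. So does a nearby element of $\cS$, and Proposition \ref{prop:drift} applies to $Y$.
\end{proof}

\subsection{Dimension Two}

For $d=2$ we now show that the two cases of Theorem \ref{thm:anyd} are exhaustive. The matrices of determinant $\pm1$ act properly by isometries on the hyperbolic plane $(\mH,\dhy)$. Let $o$ be the point fixed by $O(2)$. We identify the boundary circle with $\X$, so that $g_no\to x$ exactly when every limit point of $g_n/\|g_n\|$ has image $x$.

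\begin{prop}\label{prop:tripod}
If $d=2$ and $\clS$ is not a group, then $\Lambda$ contains a dominant point.
\end{prop}

\begin{proof}
For $q\in\mH$ put
\[
\phi(q)=\dhy(q,\cS^{-1}o)=\inf_{s\in\cS}\dhy(sq,o).
\]
This function is $1$-Lipschitz, and $\phi(sq)\ge\phi(q)$ for all $s\in\cS$.

\emph{Step 1: $\phi$ is unbounded on $\cS o$.} Suppose that $\phi\le R$ on $\cS o$, and hence on $\clS o$. Consider the non-empty closed sets $J\subset\clS$ with $\clS J\subset J$. Each meets the compact set $\{g:\dhy(go,o)\le R+1\}$, so by Zorn's lemma there is a minimal one, $J$. For $a\in J$, the set $Ja\subset J$ is of the same kind, so $Ja=J$. Thus $a\in Ja$, which gives $I\in J$ and $J=\clS$. Now $\clS a=\clS$ for every $a\in\clS$. So $\clS$ is a group, contrary to our hypothesis.

\emph{Step 2: $\phi$ tends to infinity along three rays ending in $\Lambda$.} Take $a_n\in\cS$ with $\phi(a_no)\to\infty$, and $s_n\in\cS$ with $\dhy(s_na_no,o)\le\phi(a_no)+1$. The points $q_n=s_na_no$ tend to infinity and satisfy $\phi(q_n)\ge\dhy(q_n,o)-1$. Along a subsequence they converge to some $y_0\in\Lambda$.

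By the Lipschitz property, $\phi\ge t-1$ at distance $t$ from $o$ on the segment $[o,q_n]$. The same then holds on the ray $[o,y_0)$. For $s\in\cS$, the ray $[o,s\cdot y_0)$ stays within bounded distance of $s[o,y_0)$, so $\phi$ tends to infinity along it too. The orbit $\cS\cdot y_0$ is infinite by strong irreducibility. Let $\mathcal T$ be the union of the rays from $o$ to three distinct points of this orbit.

\emph{Step 3: separation.} Consider the union of geodesic segments
\begin{equation}\label{eq:graph}
\mathcal A=\bigcup_{s\in\cS}\ \bigcup_{i=1}^k\ [s^{-1}o,(M_is)^{-1}o].
\end{equation}
It is connected and contains $\cS^{-1}o$. On it, $\phi\le\ell:=\max_i\dhy(o,M_io)$. Choose $R$ such that $\phi>\ell$ at all points of $\mathcal T$ farther than $R$ from $o$. By Step 1 there is $a\in\cS$ with $\phi(ao)>R+\ell$. Then $\phi>\ell$ on the whole of $a\mathcal T$: within distance $R$ of $ao$ by the Lipschitz property, and elsewhere because $\phi(aq)\ge\phi(q)$.

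Thus $\mathcal A$ lies in one of the three sectors of $\mH\setminus a\mathcal T$. Let $y\in\Lambda$ be the endpoint of the ray of $a\mathcal T$ that does not bound this sector. Then $\cS^{-1}o$ does not accumulate at $y$.

Suppose that $\|s_ny\|/\|s_n\|\to0$ for some $s_n\in\cS$. Along a subsequence, $s_n/\|s_n\|$ tends to a rank one matrix with kernel $y$. Its adjugate has image $y$, so $s_n^{-1}o\to y$. This contradiction shows that $y$ is dominant.
\end{proof}

\begin{rmk}\label{rmk:JS}
Jacques and Short \cite[Theorem 1.9 and the comment after it]{JS} prove that a finitely generated, non-elementary, semidiscrete subsemigroup of $PSL(2,\R)$ is a group if one of its forward and backward limit sets contains the other. This contains the semidiscrete, orientation-preserving case of Proposition \ref{prop:tripod}. The proof above needs neither assumption.
\end{rmk}

\begin{thm}\label{thm:main}
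Let $M_1,\dots,M_k$ be a strongly irreducible, contracting set of real $2\times2$ matrices of determinant $\pm1$. The following are equivalent.
\begin{enumerate}
\item For every weight, $\cL$ has a spectral gap on $\gta$ for all sufficiently small $\alpha>0$ (depending on the weight).
\item Every real-analytic spatial weight satisfies a Lasota--Yorke inequality on $\gta$ for some $0<\alpha\le1$.
\item For every weight, every stationary measure has $\gamma_1(\nu)>0$.
\item No product in which every $M_i$ occurs is conjugate to an orthogonal matrix.
\item $\clS$ is not a group.
\item $\Lambda$ contains a dominant point.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{thm:criterion}, (a) implies (b) and (c). By Proposition \ref{prop:cycle}, each of these implies (d). Proposition \ref{prop:tripod} shows that (e) implies (f), and Theorem \ref{thm:anyd} that (f) implies (a).

It remains to show that (d) fails when $\clS$ is a group. If this group is discrete, some word containing every letter has product $I$. Otherwise its Lie algebra is non-zero and semisimple, by the proof of Theorem \ref{thm:anyd}, so $\clS\supset SL(2,\R)$. The set $\cS M_{12\dots k}$ is dense in $\clS$. It therefore meets the relatively open set $\{\det=1,\ |\operatorname{tr}|<2\}$, whose elements are conjugate to rotations.
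\end{proof}

For discrete groups, uniqueness of the stationary measure can fail as well, and so can the absence of atoms.

\begin{thm}\label{thm:atoms}
Let $d=2$, and suppose that the strongly irreducible, contracting semigroup $\cS$ is a discrete group. There is a real-analytic spatial weight with the following property. If $x$ is the attracting fixed point of a hyperbolic element of $\cS\cap SL(2,\R)$, then the countable set $\cS\cdot x$ carries a stationary probability measure. In particular, this weight has infinitely many purely atomic ergodic stationary measures on $\X$.
\end{thm}

\begin{proof}
Let $g_0$ be the hyperbolic element and $x'$ its repelling fixed point. For a spatial weight, consider the chain on $\cS$ that moves from $g$ to $M_ig$ with probability $p_i(g\cdot x)$. It is irreducible, and it descends to the countable set $\cS/\langle g_0\rangle$. We shall choose the weight, independently of $g_0$, so that the quotient chain is positive recurrent.

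The image of its invariant law under $g\mapsto g\cdot x$ is then an ergodic stationary measure. A non-elementary Fuchsian group has infinitely many primitive closed geodesics, and hence infinitely many orbits of hyperbolic fixed points. So the theorem will follow.

We use the fact that, in an upper half-plane model with $y\in\X$ at infinity,
\begin{equation}\label{eq:height}
\|gy\|^{-2}=\operatorname{Im}(g^{-1}o)/\operatorname{Im}(o).
\end{equation}

\emph{Case 1: $\cS$ is cocompact.} By \eqref{eq:height}, Proposition \ref{prop:drift} applies with $Y=\X$. Take the resulting weight and put
\[
V(g)=\log N(gx)+\log N(gx')=-\log\dx(g\cdot x,g\cdot x')+O(1).
\]
This function is bounded below, and is defined on $\cS/\langle g_0\rangle$ because $\det g_0=1$. Each coset has a representative for which $\|gx\|/\|gx'\|$ lies in a fixed compact subinterval of $(0,\infty)$. A bound on $V$ then bounds this representative, so the sublevel sets of $V$ are finite.

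When $V(g)$ is large, $g\cdot x'$ is close to $g\cdot x$. By \eqref{eq:drift} and uniform continuity, the expected increment of $V$ is then at most $-c$. Foster's criterion gives positive recurrence.

\emph{Case 2: $\cS$ is not cocompact.} Take the weight \eqref{eq:cycle} with $M_u=I$ and $t=4$. By \eqref{eq:flow}, $\mu(g)=h(gx)$ is an invariant measure for the chain on $\cS$. Use a half-plane model with $x=\infty$ and $x'=0$, and place the state $g$ at the point $g^{-1}o$. The steps of the chain then follow the segments in \eqref{eq:graph}.

By \eqref{eq:height}, $\mu(g)$ is comparable to the Euclidean area of a hyperbolic disc of small fixed radius about $g^{-1}o$. These discs are disjoint for distinct orbit points, and the stabiliser of $o$ is finite. So the states placed in any Euclidean bounded set have finite total $\mu$-mass.

A finitely generated Fuchsian group is geometrically finite \cite{Beardon}. Since ours is not cocompact, the points that are parabolic or outside the limit set are dense in the boundary circle. The set $\mathcal A$ lies within bounded distance of $\cS o$, so it misses a horoball or a neighbourhood at each such point. Its segments form a locally finite family. Hence there is an open half-disc $\Delta$, with one negative and one positive endpoint, whose bounding geodesic meets only finitely many of the segments.

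Let $D_n$ be the set of states placed in $g_0^n\Delta$. Let $E_n$ be the set of states outside $D_n$ that can be reached from $D_n$ in one step. Then $\mu(D_n)<\infty$, and $E_n=E_0g_0^{-n}$ is finite and non-empty. The half-discs $g_0^n\Delta$ increase to $\mH$, so we may fix $n$ with $E_0\subset D_n$.

For a state $e\notin D_n$, an excursion from $e$ visits a state $g$ at most $\mu(g)/\mu(e)$ times on average \cite[Theorem 1.7.6]{Norris}. It therefore spends finite mean time in $D_n$. It also reaches each state of $E_0$ with positive probability. So the chain started in $E_0$ leaves $D_n$ in finite mean time, and it does so through $E_n$. The sets $E_0$ and $E_n$ have the same image in $\cS/\langle g_0\rangle$. The irreducible quotient chain thus has a finite set with finite mean return times, and is positive recurrent.
\end{proof}

\begin{cor}
Suppose the matrices in Theorem \ref{thm:main} lie in a discrete group, such as $GL(2,\mathbb Z)$. Then the conditions of that theorem hold if and only if every weight has a unique stationary measure.
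\end{cor}

\begin{proof}
Here $\cS=\clS$ is discrete. Combine Theorems \ref{thm:criterion}, \ref{thm:main} and \ref{thm:atoms}.
\end{proof}

\subsection{Two Examples in Higher Dimensions}

\begin{exm}
\emph{For each $d\ge3$ there is a set that is not universal, although $\clS$ is not a group.} Take the matrices $I-E_{ij}$ for $i\ne j$, where the $E_{ij}$ are the matrix units. Add a finite symmetric set generating a dense subgroup of the positive diagonal matrices of determinant one. Then $\clS$ contains all these diagonal matrices and all $I-tE_{ij}$ with $t\ge0$, so $\cS$ is strongly irreducible and contracting. The inverse of each element of $\clS$ has non-negative entries, so $\clS$ is not a group.

As $d\ge3$, every vector has a zero coordinate or two coordinates of the same sign. An element of $\clS$ can therefore make one coordinate zero, after which a diagonal matrix makes the vector as short as we wish. Proposition \ref{prop:drift} applies with $Y=\X$. The set of inverses, by contrast, is universal by Theorem \ref{thm:anyd}(a).
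\end{exm}

\begin{exm}
\emph{For $d=4$ there is a universal set with no dominant point in $\Lambda$.} Let $\Gamma\subset SO^+(3,1)$ be the fundamental group of a closed hyperbolic $3$-manifold fibring over the circle, and let $\chi:\Gamma\to\mathbb Z$ be the induced surjection. Take a finite symmetric generating set of $\ker\chi$, together with one element on which $\chi=1$.

The normal subgroup $\ker\chi$ is Zariski dense, and its limit set is the whole sphere $Y$ of null lines of the Lorentz form $Q$. So $\cS$ is strongly irreducible and contracting, and $\Lambda=Y$. For $x\in Y$, choose $s_n\in\ker\chi$ whose inverses carry a base point of hyperbolic space towards $x$. Then $\|s_nx\|/\|s_n\|\to0$, so $x$ is not dominant.

Take any weight and any ergodic stationary measure on $\op\times Y$. The quantity $\chi(\psi_n)$ counts the occurrences of one letter, so it grows linearly. Cocompactness gives $|\chi(g)|\le C\log\|g\|+C$. The exponents are therefore $\gamma_1,0,0,-\gamma_1$ with $\gamma_1>0$. Let $v$ be a vector with growth rate $-\gamma_1$. Since $\psi_n$ preserves $Q$, the vector $v$ is null and is $Q$-orthogonal to every vector of growth rate at most zero. Orthogonal null vectors are proportional, so no null vector has growth rate zero. Hence $\lambda=\pm\gamma_1\ne0$.

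By Theorem \ref{thm:criterion}, either the weight is regular and its stationary measure has $\lambda>0$, or all its stationary measures on $\op\times Y$ have $\lambda<0$. Now consider the weights $(1-t)/k+tp_i$ for $0\le t\le1$. The set of $t$ admitting a stationary measure on $\op\times Y$ with $\lambda\ge0$ is closed by weak compactness. So is the corresponding set for $\lambda\le0$. These two sets partition $[0,1]$, and the first contains $0$ by the theory of independent products. So it contains $1$, and $p$ is regular.
\end{exm}

\begin{rmk}
We do not know a characterisation of the universal sets when $d\ge3$. When $d=2$ and $\clS\supset SL(2,\R)$, Theorem \ref{thm:main} provides weights without a gap, but we have not determined when the stationary measure is nevertheless unique.
\end{rmk}

\end{document}
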